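\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newtheorem*{thmA}{Theorem \ref{thm:main}}
\newtheorem*{thmB}{Theorem \ref{thm:sharp}}
\newtheorem*{thmC}{Theorem \ref{thm:independent}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\supp}{supp}
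\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\init}{in}

\title[Polytropes under dependent measurement errors]{Polytropes of max-linear networks with hidden nodes under dependent measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The observed nodes of a max-linear Bayesian network take values in a polytrope whose facets encode the causal structure. We show that this polytrope can be identified in the presence of arbitrarily many hidden nodes and of measurement errors with unknown laws and unknown dependence. We work on the logarithmic scale, with atom-free innovations that have full support and some exponential moment, and with errors independent of the network. If the errors have a dependency graph of degree at most $\Delta$, and each measurement shares an ancestor with at least $4\Delta+2$ others, then the law of the data determines the polytrope up to translation. This bound is optimal for every even $\Delta$ when nodes may be measured repeatedly. For independent errors we identify, up to translation, the entire law and the tropical point configuration of any max-linear factor model that has no independent block of fewer than three coordinates.
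\end{abstract}

\maketitle

\section{Introduction}

A max-linear Bayesian network (MLBN), in the sense of Gissibl and Kl\"uppelberg \cite{GK}, describes how large values spread through a weighted directed acyclic graph (DAG) $G$. After taking logarithms, its structural equations are
\begin{equation}\label{eq:sem}
X_v=\max\Big(\max_{u\to v}\,(c_{vu}+X_u),\ Z_v\Big)
\end{equation}
with independent \emph{innovations} $Z_v$. Their solution is the max-plus product $X=C^\star\odot Z$, where $C^\star$ is the Kleene star of the weight matrix. It takes values in a \emph{polytrope}, a polyhedron that is both tropically and classically convex.

Am\'endola and Ferry \cite{AF} classified these polytropes and showed that their facets correspond to the edges of the weighted transitive reduction $G^\flat_w$. They concluded that exactly these edges can be identified when the data are good enough. We ask how good the data have to be. In a river network, for instance, many nodes carry no gauge, every gauge makes errors, and the errors of different gauges may be related in ways that nobody has recorded. The data then need not respect a single facet of the polytrope.

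We call $X=(X_{v_1},\dots,X_{v_n})$ a \emph{measured network} if $v_1,\dots,v_n$ are nodes of an MLBN. Nodes may be omitted or repeated in this list. We observe
\[
Y=X+\varepsilon,
\]
where the \emph{error vector} $\varepsilon$ is independent of $X$. On the original scale the errors are multiplicative. An \emph{error graph} is a dependency graph for $\varepsilon$, that is, a graph on $[n]$ such that $\varepsilon_S$ and $\varepsilon_{S'}$ are independent whenever $S$ and $S'$ are disjoint and joined by no edge. Nothing else is assumed about the errors. Throughout, innovations are \emph{admissible}: they are atom-free, have support $\RR$, and satisfy $\EE e^{\eta|Z|}<\infty$ for some $\eta>0$. This covers Fr\'echet and other heavy-tailed laws on the original scale. The DAG, its number of nodes, the weights, all laws and the error graph are unknown.

\begin{thmA}
Let $X,X'$ be measured networks with admissible innovations, and let $\varepsilon,\varepsilon'$ be error vectors, each with an error graph of degree at most $\Delta$. Suppose that every coordinate of $X$ shares an ancestor with at least $4\Delta+2$ other coordinates. If $X+\varepsilon\eqd X'+\varepsilon'$, then $X'$ and $X+a$ have the same bivariate margins for some $a\in\RR^n$. In particular, their polytropes agree, and so do the edges of the weighted transitive reductions on the measured nodes.
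\end{thmA}

Every node counts as its own ancestor here. The translation $a$ is unavoidable, since it can be absorbed by the errors.

\begin{example}
Suppose that a hidden node, such as a regional storm, is an ancestor of all $n$ gauges. The hypothesis then reads $n\ge 4\Delta+3$, so each error may have almost a quarter of the others as neighbours in the error graph. For $\Delta=2$, eleven gauges suffice.
\end{example}

\begin{thmB}
For every even $\Delta\ge0$, Theorem \ref{thm:main} fails with $4\Delta+1$ in place of $4\Delta+2$. There is a network $u\to v$, with both nodes measured $2\Delta+1$ times, that cannot be distinguished from a network $v\to u$.
\end{thmB}

For independent errors we obtain a stronger conclusion in a larger class. A \emph{max-linear vector} is a product $A\odot Z$ with an arbitrary tropical matrix $A$. This includes factor models with any number of factors, and networks with directed cycles of non-positive weight. Tran \cite{Tran} describes learning such a model from noisy data as an approximate tropical convex hull problem. At the level of laws, this problem has a unique solution.

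\begin{thmC}
Let $X=A\odot Z$ and $X'=A'\odot Z'$ have admissible innovations, and let $\varepsilon,\varepsilon'$ be error vectors with independent coordinates. Suppose that every connected component of the graph of dependent pairs of $X$ has at least three vertices. If $X+\varepsilon\eqd X'+\varepsilon'$, then $X'\eqd X+a$ for some $a\in\RR^n$, and the columns of $A$ and of $A'$ define the same subset of $\mathbb{TP}^{n-1}$ up to this translation.
\end{thmC}

Identifiability of fully observed MLBNs without errors is due to Gissibl, Kl\"uppelberg and Lauritzen \cite{GKL}. Hidden nodes were studied by Asenova and Segers \cite{AS} and by Krali, Davison and Kl\"uppelberg \cite{KDK}. Regarding noise, Buck and Kl\"uppelberg \cite{BK} treated one-sided noise that propagates through the network. Tran, Buck and Kl\"uppelberg \cite{TBK} estimated trees under independent noise with a tail condition, and Adams, Ferry and Yoshida \cite{AFY} estimated the weights of a known DAG under Gaussian errors. For linear non-Gaussian models, even independent measurement errors in general leave only an equivalence class of DAGs identifiable \cite{Zhang,Yang}.

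The closest general result is the deconvolution theorem of Gassiat, Le Corff and Leh\'ericy \cite{GLL}, which continues a line of work begun by Kotlarski \cite{Kot}. It allows arbitrary errors in two known independent blocks. Besides a dependence condition, it requires the Laplace transform of the signal to be entire with growth of order less than two, which excludes logarithms of heavy-tailed variables. From these works we take the idea of eliminating the errors by a quotient of characteristic functions. In place of the growth condition we use the mass that a max-linear vector puts on the hyperplanes $x_i-x_j=\mathrm{const}$.

\subsection*{Outline}
Section \ref{sec:prelim} collects the background on max-linear vectors. In Section \ref{sec:initial} we take initial forms of probability laws, and show that the margins of two competing models are related by differential-difference operators. In Section \ref{sec:wall} we prove that such a relation must be a translation. Section \ref{sec:recover} deduces the identifiability theorems, and Section \ref{sec:sharp} proves sharpness. We end with some open questions.

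\section{Tropical preliminaries}\label{sec:prelim}

We use the max-plus semiring $\TT=\RR\cup\{-\infty\}$. Changing all signs gives the min-plus convention of \cite{AF}. Probability distributions are called \emph{laws}, and a \emph{distribution} is one in the sense of Schwartz.

\subsection{Max-linear vectors}

Let $A\in\TT^{n\times d}$ have a finite entry in every row, and let $Z_1,\dots,Z_d$ be independent and admissible, with distribution functions $F_k$. The max-linear vector $X=A\odot Z$ has coordinates $X_i=\max_k(a_{ik}+Z_k)$. We say that column $k$ \emph{meets} $i$ if $a_{ik}$ is finite, and we ignore columns that meet no coordinate. The distribution function of $X$ is
\begin{equation}\label{eq:cdf}
H(x)=\prod_k F_k\big(\min_i\,(x_i-a_{ik})\big).
\end{equation}
We write $\mu_S$, $H_S$ and $\varphi_S$ for the law, distribution function and characteristic function of $X_S$. Primes refer to a second max-linear vector $X'$.

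By admissibility, $\varphi_S$ is real analytic. We use two consequences without further comment. A polynomial identity between such functions that holds near the origin holds everywhere. Moreover, $\varphi_S$ is non-zero on a dense set, so it can be cancelled from identities between continuous functions.

\begin{definition}
Let $(X_\ell,T)$ be a max-linear pair. A \emph{truncation family} for it is a family of distribution functions
\[
K_x(y)=\Pi_x(y-x)\,\PP(X_\ell\le y\mid T\le x),\qquad x\in\RR .
\]
Here each $\Pi_x$ is a non-negative, non-decreasing, right-continuous step function that equals $1$ near $+\infty$, and its jumps lie in a finite set not depending on $x$.
\end{definition}

Part (1) of the next lemma is known from \cite{GKL}, and the computation behind (3) is of the kind used by Wang and Stoev \cite{WS}.

\begin{lemma}\label{lem:facet}
Let $i\ne j$.
\begin{enumerate}
\item The atoms of $X_i-X_j$ are the numbers $a_{ik}-a_{jk}$ for the columns $k$ that meet both $i$ and $j$. Such a column exists if and only if $X_i$ and $X_j$ are dependent.
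\end{enumerate}
Suppose they are dependent. Let $\theta$ be the largest atom and put $\ev=\{X_i-X_j=\theta\}$.
\begin{enumerate}\setcounter{enumi}{1}
\item The law of $X_j$ given $\ev$ has support $\RR$.
\item The distribution functions of $X_\ell$ given $\ev$ and $X_j=x$ form a truncation family for $T=\max(X_i-\theta,X_j)$. If $X_\ell$ and $X_i$ are independent, then $\Pi_x\equiv1$.
\item The functions $H_{ij}(y-b,x)$, $b\in\RR$, are linearly independent on every quadrant $(L,\infty)^2$ or $(-\infty,L)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Ties between different columns have probability zero. If $X_i$ and $X_j$ are attained at different columns $k$ and $l$, their difference is a constant plus $Z_k-Z_l$, which is atom-free. A column that meets $i$ and $j$ attains both maxima with positive probability. Without such a column the two variables are independent. With one they are not, because a difference of independent atom-free variables has no atoms. This proves (1).

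Write $T=\max_k(t_k+Z_k)$ with $t_k=\max(a_{ik}-\theta,a_{jk})$, and let $\Theta$ be the set of columns that produce the atom $\theta$. Up to a null set, $\ev$ is the event that $T$ is attained in $\Theta$, and on this event $X_j=T$. Hence
\[
\PP(\ev,\,X_j\in dx,\,X_\ell\le y)=\PP(T\le x,\,X_\ell\le y)\sum_{k\in\Theta}\mathbf 1\{y-x\ge a_{\ell k}-t_k\}\,\frac{dF_k(x-t_k)}{F_k(x-t_k)}.
\]
The case $y=\infty$ gives (2), and dividing by that case gives the truncation family. If $X_\ell$ and $X_i$ are independent, no column of $\Theta$ meets $\ell$, so all indicators equal $1$.

For (4), apply $\partial_x\partial_y$ to a non-trivial linear relation, and let $b$ be the largest shift that occurs. The part of the line $y-x=\theta+b$ inside the quadrant has positive mass under this translate of $\mu_{ij}$ by (2). It has no mass under the others, a contradiction.
\end{proof}

\subsection{The polytrope of a measured network}\label{sec:polytrope}

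A measured network is the max-linear vector given by the rows $v_1,\dots,v_n$ of $C^\star$. Two of its coordinates are dependent exactly when they share an ancestor. Write $X_i=X_{v_i}$ and $c^\star_{ij}=c^\star_{v_iv_j}$. Its polytrope is
\[
\Q(X)=\{x\in\RR^n/\RR\mathbf 1\mid x_i-x_j\ge c^\star_{ij}\text{ for all }i,j\}.
\]
We always have $X_i-X_j\ge c^\star_{ij}$, and considering large values of $Z_{v_j}$ shows that
\begin{equation}\label{eq:essinf}
c^\star_{ij}=\operatorname{ess\,inf}\,(X_i-X_j)\in\TT .
\end{equation}
Since $G$ is acyclic, $X_i-X_j$ is bounded if and only if $v_i=v_j$.

For distinct measured nodes, the \emph{weighted transitive reduction on the measured nodes} has an edge $v_j\to v_i$ if $c^\star_{ij}$ is finite and exceeds $c^\star_{ik}+c^\star_{kj}$ for every other measured node $v_k$. If all nodes are measured, this is the graph $G^\flat_w$ of \cite{AF}. By \eqref{eq:essinf}, the bivariate margins determine both $\Q(X)$ and this graph. Translating $X$ by $a$ adds $a_i-a_j$ to $c^\star_{ij}$ and leaves the edges unchanged.

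\subsection{Eliminating the errors}\label{sec:errors}

Let $X,X'$ be max-linear vectors of length $n$, and put $g_S=\varphi_S/\varphi'_S$ near the origin. Suppose that $X+\varepsilon\eqd X'+\varepsilon'$, and let $\Gamma$ be the union of an error graph for $\varepsilon$ and one for $\varepsilon'$. Near the origin, $g_S$ is also the quotient of the characteristic functions of $\varepsilon'_S$ and $\varepsilon_S$. Therefore
\begin{equation}\label{eq:factor}
g_{S\cup S'}=g_S\,g_{S'}\quad\text{if $S,S'$ are disjoint and joined by no edge of $\Gamma$.}
\end{equation}
This is all that we use about the errors, and it is preserved by translating $X'$.

Two distinct coordinates are \emph{separated} if they are not adjacent in $\Gamma$. By \eqref{eq:factor}, a separated pair is dependent in $X$ if and only if it is dependent in $X'$. In that case we call it a \emph{link}.

\begin{definition}
A coordinate $i$ is \emph{settled} if $\mu_i'$ is a translate of $\mu_i$. It is \emph{local} if $\sigma'*\mu_i=\sigma*\mu_i'$ for some non-zero distributions $\sigma,\sigma'$ with finite support.
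\end{definition}

\section{Initial forms of laws}\label{sec:initial}

Let $\xi$ be a random vector with law $\nu$, and let $\omega$ be a linear form such that $\omega(\xi)$ has a finite, non-empty set of atoms. We write $\init_\omega\nu$ for the law of $\xi$ given that $\omega(\xi)$ equals its largest atom. As for polynomials,
\begin{equation}\label{eq:initial}
\init_\omega(\nu*\tilde\nu)=\init_\omega\nu*\init_\omega\tilde\nu .
\end{equation}
Indeed, up to a null set, a sum of two independent real variables takes a given value only when both summands are at atoms. So it is at its largest atom exactly when both summands are.

This allows us to condition on the event $\ev$ of Lemma \ref{lem:facet}, although $\ev$ cannot be observed.

\begin{proposition}\label{prop:condition}
Let $i,j,\ell$ be pairwise separated, and let $\{i,j\}$ be a link. After translating $X'_j$, the truncation families of Lemma \ref{lem:facet}(3) for $X$ and $X'$ satisfy
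\begin{equation}\label{eq:onesided}
K_x*\mu_\ell'=K_x'*\mu_\ell\quad\text{for all $x$ in a dense subset of $\RR$.}
\end{equation}
\end{proposition}

\begin{proof}
Since $g_{ij\ell}=g_ig_jg_\ell$, we have everywhere
\begin{align*}
\varphi_{ij}(s,t)\varphi_{ij}(\tilde s,\tilde t)\varphi'_{ij}(s,\tilde t)\varphi'_{ij}(\tilde s,t)&=\varphi'_{ij}(s,t)\varphi'_{ij}(\tilde s,\tilde t)\varphi_{ij}(s,\tilde t)\varphi_{ij}(\tilde s,t),\\
\varphi_{ij\ell}(s,t,r)\varphi'_{ij}(s,t)\varphi'_\ell(r)&=\varphi'_{ij\ell}(s,t,r)\varphi_{ij}(s,t)\varphi_\ell(r).
\end{align*}
The first identity equates two convolutions of laws on $\RR^4$, with dual variables $(s,t,\tilde s,\tilde t)$. The second does the same on $\RR^3$. Apply \eqref{eq:initial} with $\omega=z_1-z_2+z_3-z_4$ and with $\omega=z_1-z_2$, respectively. On each factor, $\omega$ equals $X_i-X_j$, $X_i'-X_j'$ or $0$. So both identities persist when all factors other than $\varphi_\ell,\varphi'_\ell$ are conditioned on $\ev$ or $\ev'$.

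Put $\psi(u,r)=\EE[e^{\ii(uX_j+rX_\ell)}\mid\ev]$, which is again analytic. The conditioned version of $\varphi_{ij\ell}$ is $e^{\ii s\theta}\psi(s+t,r)$. With $\tilde s=\tilde t=0$, the first identity says that $\rho(u)=\psi(u,0)/\psi'(u,0)$ satisfies $\rho(s+t)=\rho(s)\rho(t)$ near zero. As $\rho(-u)=\overline{\rho(u)}$, we get $\rho(u)=e^{\ii\alpha u}$ with $\alpha$ real. Translate $X'_j$ so that $\alpha=0$. Then $X_j$ given $\ev$ and $X_j'$ given $\ev'$ have the same law, and the second identity becomes
\[
\psi(u,r)\varphi'_\ell(r)=\psi'(u,r)\varphi_\ell(r).
\]
Disintegrate along the first coordinate, whose law has full support, to obtain \eqref{eq:onesided}.
\end{proof}

\begin{proposition}\label{prop:local}
Let $K_x$ and $K'_x$ be truncation families for $(X_\ell,T)$ and $(X'_\ell,T')$, where the first pair is dependent. If \eqref{eq:onesided} holds, then $\ell$ is local.
\end{proposition}

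\begin{proof}
By \eqref{eq:cdf} there are breakpoints $-\infty=b_0<b_1<\dots<b_M<b_{M+1}=\infty$, which we choose common to both families, such that
\[
K_x(y)=v_m(x)V_m(y)\quad\text{for }b_m\le y-x<b_{m+1}.
\]
Here $v_m\ge0$ and $v_M=1$. Each $V_m$ and each $V_{m-1}/V_m$ is a possibly empty product of translates of the $F_k$. By dependence, $V_{m-1}\neq V_m$ for some $m$.

Take $x$ and $x+h$ in the dense set, with $h>0$ smaller than all gaps between breakpoints. Then
\[
K_{x+h}-K_x=\sum_{m=0}^{M-1}c_mV_m\mathbf 1_{x+[b_m,b_{m+1})}-\sum_{m=1}^M e_m ,
\]
where $c_m=v_m(x+h)-v_m(x)$ and
\[
e_m=\big(v_m(x+h)V_m-v_{m-1}(x+h)V_{m-1}\big)\mathbf 1_{x+[b_m,b_m+h)}.
\]
At $y=x+h+b_m$ the bracket is the jump of the distribution function $K_{x+h}$, so it is non-negative there. Since $V_{m-1}/V_m$ is non-decreasing, it follows that $e_m\ge0$. Put $d_m=\int e_m$, and let $N$ be the sum of all $|c_m|,d_m,|c'_m|,d'_m$.

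We claim that $N>0$. Otherwise all $e_m$ vanish. Let $m$ be the largest index with $V_{m-1}\ne V_m$. The vanishing of $e_{m+1},\dots,e_M$ gives $v_m(x+h)=1$. Then $e_m=0$ forces the strictly increasing function $V_{m-1}/V_m$ to be constant on an interval, which is absurd.

Let $x\to\infty$ and $h\to0$ along a sequence on which all the quotients $c_m/N$, $d_m/N$, $c_m'/N$, $d_m'/N$ converge. Denote their limits by a bar. Since $V_m\to1$ at $+\infty$, the functions $(K_{x+h}-K_x)(x+\cdot)/N$ converge to
\[
\tau=\sum_{m<M}\bar c_m\mathbf 1_{[b_m,b_{m+1})}-\sum_{m\ge1}\bar d_m\delta_{b_m}
\]
when integrated against bounded, continuous, integrable functions. These include all test functions convolved with a law. Hence \eqref{eq:onesided} gives $\tau*\mu'_\ell=\tau'*\mu_\ell$, where $\tau'$ is the limit for the second family.

The derivatives $\sigma=\partial\tau$ and $\sigma'=\partial\tau'$ have finite support and satisfy the same equation. They are not both zero, because $\tau,\tau'$ are not both zero and vanish near $+\infty$. Taking Fourier transforms shows that neither is zero.
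\end{proof}

\section{Rigidity along a wall}\label{sec:wall}

By \eqref{eq:cdf}, the distribution function of a max-linear pair is a product of two univariate functions on each of finitely many strips parallel to the diagonal. We now study how it changes across the outermost wall.

\begin{definition}
A \emph{wall kernel} is a function
\[
D(x,y)=U(x)V(y)\,\big(F(x)-F(y)\big)_+ ,
\]
where $F$ is an admissible distribution function, and $U,V$ are positive, continuous and monotone with supremum $1$.
\end{definition}

Functions may be complex-valued in this section. For a continuous function $f$ on an open interval $I$ that vanishes near the left end, we put $Df(x)=\int_ID(x,y)f(y)\,dy$. We say that $w$ is \emph{driven by} $f$ on an interval if it has the form
\begin{equation}\label{eq:driven}
w(x)=U(x)\Big(c_1+\int_a^x\Big(c_2+\int_a^zVf\Big)\,dF(z)\Big)
\end{equation}
there. Changing the base point $a$ only changes $c_1$ and $c_2$. By Fubini's theorem, $Df$ is driven by $f$. As $dF$ has full support, $w$ determines the inner bracket on the interval, and hence determines $f$ there. If $f$ is an exponential polynomial and $a$ is fixed, the restriction of $w$ to any interval thus determines $(f,c_1,c_2)$.

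\begin{lemma}\label{lem:wall}
Let $D$ be a wall kernel, let $D'$ be a wall kernel or zero, let $p,p',q,q'$ be non-zero polynomials, and let $\delta>0$. Call an open interval $I$ of length less than $\delta$ \emph{good} if
\begin{equation}\label{eq:wall}
q'(\partial_x)\,p'(-\partial_y)\,D=q(\partial_x)\,p(-\partial_y)\,D'\quad\text{on }I\times I
\end{equation}
as distributions. Suppose that all such intervals outside a bounded set are good. Then $D'\ne0$, and there is a constant $c$ with $D=cD'$ on $I\times I$ for every good $I$.
\end{lemma}

\begin{proof}
\emph{Step 1: reductions.} Consider a distribution on $I\times I$ that vanishes for $y>x$. If it is annihilated by a non-zero polynomial in $\partial_x$ or in $\partial_y$, then it is zero, by uniqueness for ordinary differential equations. So we may cancel common factors and assume $\gcd(p,p')=\gcd(q,q')=1$.

Write $p$ for $p(\partial)$, and so on. For smooth $\chi$ vanishing near the left end of a good interval, \eqref{eq:wall} gives
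\begin{equation}\label{eq:operator}
q'Dp'\chi=qD'p\chi .
\end{equation}
If $D'=0$, this implies $Dp'\chi=0$ and then $p'\chi=0$ for all such $\chi$, which is false. So $D'\neq0$, and it remains to show that all four polynomials are constant.

They play symmetric roles. We may exchange primed and unprimed objects. We may also replace $D(x,y)$ by the wall kernel $D(-y,-x)$, and likewise for $D'$, which exchanges $(p,p')$ with $(q,q')$.

\emph{Step 2: transfer of solutions.} We claim the following.
\begin{quote}
Let $w'\in\lin(U',U'F')$, and let $w$ be continuous on $\RR$ with $q'w=qw'$. Then near $+\infty$, and also near $-\infty$, the function $w$ is driven by an element of $\ker p$.
\end{quote}
Split a good interval $I$ at its midpoint $a$ into a left half $I_-$ and a right half $I_+$. By the uniqueness of $(f,c_1,c_2)$, representations on overlapping intervals agree. It therefore suffices to prove the claim on $I_+$.

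For $f'\in C_c^\infty(I_-)$, let $\chi$ be the solution of $p\chi=f'$ that vanishes near the left end of $I$, and put $f=p'\chi$. Then $f\in\ker p$ on $I_+$, and $q'Df=qD'f'$ by \eqref{eq:operator}. We show that $f'$ can be chosen with $Df=w$ on $I_+$.

On $I_+$ we have $D'f'=U'F'\int V'f'-U'\int V'F'f'$. Since $V'$ and $V'F'$ are linearly independent on $I_-$, we can arrange $D'f'=w'$ on $I_+$. Then $w-Df\in\ker q'$ on $I_+$. So it is enough to obtain every element of $\ker q'$ as $Df|_{I_+}$ from those $f'$ that satisfy
\begin{equation}\label{eq:moments}
\textstyle\int V'f'=\int V'F'f'=0.
\end{equation}

Assume $\deg q'\ge1$, as otherwise there is nothing to do. Under \eqref{eq:moments}, the function $u=D'f'$ has compact support in $I_-$. Moreover $Df=q(e*u)$, where $e$ is the fundamental solution of $q'$ supported on $[0,\infty)$. For $x>y$ we can write $e(x-y)=\sum_re_r(x)h_r(y)$ with bases $(e_r)$ of $\ker q'$ and $(h_r)$ of $\ker q'(-\partial)$. By coprimality, $q$ is invertible on $\ker q'$. Thus we only need that the numbers $\int uh_r$ can be prescribed freely.

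If they cannot, some non-zero $h\in\ker q'(-\partial)$ is orthogonal to every such $u$. Then
\[
y\mapsto\int_y^ah(x)D'(x,y)\,dx=V'(y)\int_y^a\Big(\int_z^ahU'\Big)\,dF'(z)
\]
is orthogonal to all $f'$ satisfying \eqref{eq:moments}, so it lies in $\lin(V',V'F')$ on $I_-$. Hence $\int_z^ahU'$ is constant on $I_-$, and $h=0$. This contradiction proves the claim.

\emph{Step 3: there are no roots.} Take $a=0$ in \eqref{eq:driven}. By admissibility there is $\eta>0$ with $|F(x)-F(y)|\le Ce^{-\eta|y|}$ whenever $y$ lies between $0$ and $x$. A function driven by $f$ therefore satisfies
\begin{equation}\label{eq:growth}
|w(x)|\le C+C\,\Big|\int_0^x|f(y)|e^{-\eta|y|}\,dy\Big|.
\end{equation}

Suppose that $pp'qq'$ has a root, and choose a root $\lambda$ for which $m=|\operatorname{Re}\lambda|$ is maximal. By symmetry we may assume $q'(\lambda)=0$. Apply the claim to $w'=0$ and $w=e^{\lambda x}$. Every $f\in\ker p$ is $O(e^{(m+\eta/2)|y|})$. If $m>0$, then \eqref{eq:growth} gives $w=o(e^{m|x|})$ at both ends, which is false. So all roots lie on the imaginary axis.

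Elements of $\ker p$ now grow at most polynomially. By \eqref{eq:driven}, every $w$ as in the claim then has finite limits at $\pm\infty$. Taking $w=e^{\lambda x}$ again shows that $q'$ has no non-zero root, and by symmetry neither do $q,p,p'$. Finally, suppose that $q'$ is a multiple of $\partial^r$ with $r\ge1$. Then $q$ is constant, and the claim applies to an $r$-fold primitive $w$ of $U'$. But $U'$ tends to $1$ at one end, so $w$ is unbounded there. Hence $q'$ is constant, and by symmetry so are the others.
\end{proof}

\begin{proposition}\label{prop:rigid}
Let $(X_1,X_2)$ and $(X_1',X_2')$ be dependent max-linear pairs with $g_{12}=g_1g_2$. If both coordinates are local, then both are settled.
\end{proposition}

\begin{proof}
By symmetry it suffices to settle the first coordinate. Let $\sigma'_i*\mu_i=\sigma_i*\mu'_i$ witness locality. Together with $g_{12}=g_1g_2$, this gives
\begin{equation}\label{eq:twosided}
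(\sigma_1'\otimes\sigma_2')*H=(\sigma_1\otimes\sigma_2)*H'.
\end{equation}

\emph{Step 1: the equation at the wall.} We may translate $\sigma_i'$ and $X_i$ in opposite directions, and likewise $\sigma_i$ and $X_i'$. So assume that $0$ is the smallest point in the supports of $\sigma_1$ and $\sigma_1'$, and the largest point in those of $\sigma_2$ and $\sigma_2'$. Let $\theta,\theta'$ be the largest atoms of $X_2-X_1$ and $X_2'-X_1'$. Exchanging the pairs if necessary, and translating $X_2$ and $X_2'$ together, we may assume $\theta'\le\theta=0$.

Let $F(x)$ be the product of the $F_k(x-a_{1k})$ over the columns with $a_{1k}=a_{2k}\in\RR$, and put $U=H_1/F$. Let $V(y)$ be the product of the $F_k(y-a_{2k})$ over the columns that meet $2$ but not $1$. These define a wall kernel $D$. For small $\delta>0$, formula \eqref{eq:cdf} gives
\[
H=H_1\otimes V-D\quad\text{and}\quad H'=H_1'\otimes V'-D'\qquad\text{on }\{y>x-\delta\}.
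\]
Here $D'$ is the analogous wall kernel if $\theta'=0$, and $D'=0$ if $\theta'<0$.

Let the parts of $\sigma_1,\sigma_1',\sigma_2,\sigma_2'$ at the origin act as $q(\partial),q'(\partial),p(-\partial),p'(-\partial)$. Take $\delta$ smaller than the distance from $0$ to all other support points. Those points then only involve $D$ and $D'$ on $\{y>x\}$, where they vanish. So \eqref{eq:twosided} becomes
\[
q'(\partial_x)p'(-\partial_y)D-q(\partial_x)p(-\partial_y)D'=M\otimes R\qquad\text{on }\{y>x-\delta\},
\]
with $M=\sigma_1'*H_1=\sigma_1*H_1'\ne0$ and $R=\sigma_2'*V-\sigma_2*V'$. The left side vanishes for $y>x$. Hence either $R=0$, or there is $x_0$ with $\supp R\subseteq(-\infty,x_0]$ and $\supp M\subseteq[x_0,\infty)$. In the first case all short intervals are good, and we put $J=\RR$. In the second case all short intervals avoiding $x_0$ are good, and we put $J=(-\infty,x_0)$. By Lemma \ref{lem:wall}, $\theta'=0$ and $D=cD'$ on $I\times I$ for all short intervals $I\subseteq J$.

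\emph{Step 2: reading off the margin.} Evaluate $D=cD'$ at two values of $y$ slightly to the left of a point of $J$. This shows that $U'$ and $U'F'$ are linear combinations of $U$ and $UF$ near that point. The coefficients are unique, hence constant on $J$. Say
\[
U'=(\alpha_0+\alpha_1F)U,\qquad U'F'=(\beta_0+\beta_1F)U .
\]
Then $F'\cdot(\alpha_0+\alpha_1F)=\beta_0+\beta_1F$, and letting $x\to-\infty$ gives $\beta_0=0$. Thus
\begin{equation}\label{eq:margin}
H_1'=\beta_1H_1\quad\text{on }J.
\end{equation}
If $R=0$, then $\beta_1=1$ and we are done.

\emph{Step 3: $R\ne0$ is impossible.} Suppose $R\neq0$, and write $\Lap\nu(s)=\int e^{-sx}\,\nu(dx)$. By \eqref{eq:margin}, the intervals of convergence of $\Lap\mu_1$ and $\Lap\mu_1'$ have the same right endpoint $s_0\in(0,\infty]$.

Let $\tau,\tau'$ be any compactly supported distributions with $\tau'*\mu_1=\tau*\mu_1'$. Then \eqref{eq:twosided} holds with $\tau,\tau'$ in place of $\sigma_1,\sigma_1'$. For large $y-x$ it reads $(\tau'*H_1)\otimes R=0$. So the tempered distribution $\tau'*\mu_1$ has support bounded below. Consequently
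\begin{equation}\label{eq:laplace}
\Lap\tau'\cdot\Lap\mu_1=\Lap\tau\cdot\Lap\mu_1'
\end{equation}
extends holomorphically to $\operatorname{Re}s>0$, and is $O(e^{Cs})$ as $s\to+\infty$.

If $s_0=\infty$, take $(\tau,\tau')=(\sigma_1,\sigma_1')$. As $s\to+\infty$, we have $\Lap\sigma_1'(s)=q'(s)+o(1)$, which is bounded away from zero. So $\Lap\mu_1(s)=O(e^{Cs})$, and $X_1$ is bounded below. This contradicts admissibility.

If $s_0<\infty$, divide $\Lap\sigma_1$ and $\Lap\sigma_1'$ by their highest common power of $s-s_0$. The quotients are transforms of compactly supported distributions $\tau,\tau'$ as above, and one of them is non-zero at $s_0$. By \eqref{eq:laplace}, $\Lap\mu_1$ or $\Lap\mu_1'$ extends holomorphically across $s_0$. This contradicts Landau's theorem that the Laplace transform of a positive measure is singular at a finite endpoint of its interval of convergence \cite[Ch.~II, \S5]{Widder}.
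\end{proof}

\begin{corollary}\label{cor:trunc}
If $\Pi_x\equiv\Pi'_x\equiv1$ in Proposition \ref{prop:local}, then $\ell$ is settled.
\end{corollary}

\begin{proof}
Realize the two pairs independently and put $\hat T=\max(T,T')$. Multiply \eqref{eq:onesided} by $\PP(T\le x)\PP(T'\le x)$. This shows that the max-linear pairs $(X_\ell,\hat T)$ and $(X_\ell',\hat T)$ satisfy $g_{12}=g_1$ and $g_2=1$. The first pair is dependent, hence so is the second. The first coordinate is local by Proposition \ref{prop:local}, and the second is trivially local. Now apply Proposition \ref{prop:rigid}.
\end{proof}

\section{Recovering the polytrope}\label{sec:recover}

We return to the setting of Section \ref{sec:errors}.

\subsection{Univariate margins}

\begin{proposition}\label{prop:margins}
Let $i,j,\ell$ be pairwise separated, and suppose that $\{i,j\}$ and $\{j,\ell\}$ are links. Then every coordinate connected to $j$ by a path of links is settled.
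\end{proposition}

\begin{proof}
If $\{i,\ell\}$ is also a link, all three coordinates are local by Propositions \ref{prop:condition} and \ref{prop:local}. They are then settled by Proposition \ref{prop:rigid}. Otherwise the coordinates $i$ and $\ell$ are independent in both models. Then $\Pi_x\equiv\Pi_x'\equiv1$ in Proposition \ref{prop:condition}, and $\ell$ is settled by Corollary \ref{cor:trunc}.

It remains to pass along a link $\{r,s\}$ with $r$ settled. Translate $X_r'$ so that $g_r=1$. Then $\varphi_{rs}\varphi_s'=\varphi_{rs}'\varphi_s$. Restricting the corresponding laws to $\{x_r\le x\}$ gives \eqref{eq:onesided} for the coordinate $s$, with $T=X_r$, $T'=X_r'$ and $\Pi_x\equiv\Pi_x'\equiv1$. So $s$ is settled by Corollary \ref{cor:trunc}.
\end{proof}

\begin{theorem}\label{thm:independent}
Let $X=A\odot Z$ and $X'=A'\odot Z'$ have admissible innovations, and let $\varepsilon,\varepsilon'$ be error vectors with independent coordinates. Suppose that every connected component of the graph of dependent pairs of $X$ has at least three vertices. If $X+\varepsilon\eqd X'+\varepsilon'$, then $X'\eqd X+a$ for some $a\in\RR^n$, and the columns of $A$ and of $A'$ define the same subset of $\mathbb{TP}^{n-1}$ up to this translation.
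\end{theorem}

\begin{proof}
Here $\Gamma$ has no edges, and every component contains a path of two links. By Proposition \ref{prop:margins} we can translate $X'$ so that all $g_i=1$. Then $g_{[n]}=1$ by \eqref{eq:factor}, so the laws agree.

To recover the columns we use the exponent measure of Balkema and Resnick \cite{BR}. Let $\Lambda$ be the sum over $k$ of the images of $d\log F_k$ under $t\mapsto(a_{ik}+t)_i\in\TT^n$. By \eqref{eq:cdf}, $\Lambda\{z\not\le x\}=-\log H(x)$ for $x\in\RR^n$. So $H$ determines the masses of the sets $\{z\le\tilde x,\ z\not\le x\}$, and hence $\Lambda$. The image of $\Lambda$ in $\mathbb{TP}^{n-1}$ is supported exactly on the columns.
\end{proof}

\subsection{Pairs with dependent errors}

The facet between two coordinates with dependent errors is recovered with the help of a third coordinate.

\begin{proposition}\label{prop:pairs}
Let $j$ be separated from both $1$ and $2$, and linked to at least one of them. Suppose that $g_1=g_2=g_j=1$. Then $\mu_{12}=\mu_{12}'$, or else both $X_1-X_2$ and $X_1'-X_2'$ are bounded.
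\end{proposition}

\begin{proof}
\emph{Step 1: a discrete relation.} Let $P_x$ and $L_x$ be the laws of $(X_1,X_2)$ given $X_j\le x$ and given $X_j=x$. Since $g_{12j}=g_{12}$ and $\mu_j=\mu_j'$, we have for $\mu_j$-almost every $x$
\begin{equation}\label{eq:difference}
(L_x-P_x)*\mu'_{12}=(L_x'-P_x')*\mu_{12}.
\end{equation}

For a column $k$ that meets $j$, let $S_k$ be the set of coordinates in $\{1,2\}$ that it meets. Let $\pi_k(x)$ be the probability that $X_j$ is attained at $k$, given $X_j=x$. Let $L_{x,k}$ be the law of $(X_1,X_2)$ when $Z_k=x-a_{jk}$ and every other $Z_l$ is conditioned on $Z_l\le x-a_{jl}$. If $S_k=\varnothing$, then $L_{x,k}=P_x$. Hence
\[
L_x-P_x=\sum_{k:\,S_k\ne\varnothing}\pi_k(x)\,(L_{x,k}-P_x).
\]

Let $N(x)$ be the sum of these coefficients over both models. Because of the link and the full support of the innovations, there are arbitrarily large $x$ that satisfy \eqref{eq:difference} and $N(x)>0$. Let $x\to\infty$ through such values, in such a way that all the quotients $\pi_k/N$ and $\pi_k'/N$ converge. One of the limits is positive. Let $S\neq\varnothing$ be the set belonging to its column.

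Divide \eqref{eq:difference} by $N(x)$ and translate by $-x\mathbf 1_S$. If $S_k=S$, the translate of $L_{x,k}$ converges weakly to the point mass at $(a_{ik}-a_{jk})_{i\in S}$, times the law of the remaining coordinate if there is one. Under the translates of $P_x$ and of the other $L_{x,k}$, some coordinate tends to $\pm\infty$ in probability. These terms tend vaguely to zero, also after convolution with a fixed law. The law of a remaining coordinate is the same in both models and can be cancelled. We obtain
\[
\sigma*\mu_{12}'=\sigma'*\mu_{12}
\]
for finitely supported positive measures $\sigma,\sigma'$ on $\RR^2$ of equal, non-zero mass. In particular, $X_1-X_2$ is bounded if and only if $X_1'-X_2'$ is.

\emph{Step 2: the relation is trivial.} Suppose that $X_1-X_2$ is unbounded. After relabelling, some column $k$ of $A$ meets $2$ but not $1$. Write $\sigma=\sum_b\delta_b\otimes\sigma_b$, and likewise for $\sigma'$. Since $\mu_2=\mu_2'$, the measure $\bar\sigma=\sum_b\sigma_b$ equals $\sum_b\sigma_b'$. Since $g_{12j}=g_{12}$, we have
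\begin{equation}\label{eq:triple}
\sigma'*H_{12j}=\sigma*H'_{12j},
\end{equation}
with convolution in the first two of the variables $(y_1,y_2,x)$. We distinguish two cases.

(a) \emph{The column $k$ can be chosen to meet $j$.} The finitely many translates $H_1(\cdot-b)$ are linearly independent on $\RR$, hence on some half-line $(-\infty,L]$. For $y_1$ bounded above and $y_2,x$ large, \eqref{eq:cdf} gives $H_{12j}=H_1(y_1)W(y_2,x)$. Here $W$ collects the columns that do not meet $1$, so it is the distribution function of a dependent max-linear pair. Similarly $H_{12j}'=H_1(y_1)W'(y_2,x)$ for some function $W'$. So \eqref{eq:triple} yields
\begin{equation}\label{eq:slices}
\sigma_b'*W=\sigma_b*W'\quad\text{for every }b
\end{equation}
on an upper quadrant, with convolution in $y_2$.

(b) \emph{It cannot.} Then every column that meets $2$ and $j$ also meets $1$, so $\{1,j\}$ is a link. Also $H_{1j}=H'_{1j}$ by \eqref{eq:factor}. For fixed $y_2$ and sufficiently negative $y_1,x$ we have $H_{12j}=H_{1j}(y_1,x)W(y_2)$, and similarly for $X'$. Now $W$ collects the columns that meet only $2$. There is at least one, so $W$ is an admissible distribution function. By Lemma \ref{lem:facet}(4), equation \eqref{eq:triple} gives \eqref{eq:slices} on all of $\RR$.

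In both cases, summing \eqref{eq:slices} over $b$ gives $\bar\sigma*W=\bar\sigma*W'$. Therefore
\[
\bar\sigma*(\sigma_b'-\sigma_b)*W=0,
\]
on an upper quadrant in case (a) and on $\RR$ in case (b). It follows that $\bar\sigma*(\sigma_b'-\sigma_b)=0$, by Lemma \ref{lem:facet}(4) in case (a) and by cancellation in case (b). Hence $\sigma=\sigma'$, and so $\mu_{12}=\mu_{12}'$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X,X'$ be measured networks with admissible innovations, and let $\varepsilon,\varepsilon'$ be error vectors, each with an error graph of degree at most $\Delta$. Suppose that every coordinate of $X$ shares an ancestor with at least $4\Delta+2$ other coordinates. If $X+\varepsilon\eqd X'+\varepsilon'$, then $X'$ and $X+a$ have the same bivariate margins for some $a\in\RR^n$. In particular, their polytropes agree, and so do the edges of the weighted transitive reductions on the measured nodes.
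\end{theorem}

\begin{proof}
The graph $\Gamma$ has degree at most $2\Delta$, so every coordinate $i$ lies in a link $\{i,j\}$. Among the coordinates dependent on $j$, discard $i$ and the at most $4\Delta$ neighbours of $i$ or $j$. Some coordinate $\ell$ remains, and Proposition \ref{prop:margins} settles $i$. Translate $X'$ so that all $g_i=1$.

Separated pairs now have equal laws by \eqref{eq:factor}. Consider an adjacent pair, say $\{1,2\}$. At most $4\Delta$ coordinates are adjacent to $1$ or $2$, so some coordinate dependent on $1$ is separated from both. By Proposition \ref{prop:pairs}, $\mu_{12}=\mu_{12}'$ unless both differences are bounded. In that case the two coordinates measure a single node in each model. Both differences are then constant, and the equality of the univariate margins again gives $\mu_{12}=\mu_{12}'$. The last assertion follows from Section \ref{sec:polytrope}.
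\end{proof}

\begin{remark}
Cancelling $\varphi_i$ shows that $\varepsilon_i'\eqd\varepsilon_i-a_i$ in both theorems. So the law of each error is identified as well. If the errors are normalized, for instance to have lower median zero, then $a=0$ and the weights $c^\star_{ij}$ themselves are identified.
\end{remark}

\section{Sharpness of the threshold}\label{sec:sharp}

We begin with an edge whose direction can be hidden by errors.

\begin{lemma}\label{lem:beta}
There are admissible innovations $Z_u,Z_v$ such that the characteristic function $\phi$ of $(Z_u,\max(Z_u,Z_v))$ satisfies
\[
\phi(s,t)/\phi(t,s)=\gamma(s)/\gamma(t)
\]
near the origin, for an analytic characteristic function $\gamma$.
\end{lemma}

\begin{proof}
Fix $0<\lambda<\beta<1$. Let $\xi_u=e^{Z_u}$ have density proportional to $x^{\beta-\lambda-1}(1+x)^{\lambda-1}$ on $(0,\infty)$. Let $e^{Z_v}$ have distribution function $(x/(1+x))^\lambda$. Both innovations are admissible. Put $\xi_v=\max(\xi_u,e^{Z_v})$, and let $B\sim\mathrm{Beta}(1-\lambda,\lambda)$ be independent of them. For $w>x$,
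\[
\PP(\xi_v/B\le w\mid\xi_u=x)=c\int_{x/w}^1\Big(\frac{wb}{1+wb}\Big)^{\lambda}b^{-\lambda}(1-b)^{\lambda-1}\,db=c\int_{\frac{1+x}{1+w}}^1z^{-\lambda}(1-z)^{\lambda-1}\,dz,
\]
by the substitution $z=(1+wb)/(1+w)$. The derivative in $w$ is $c\,(1+x)^{1-\lambda}(w-x)^{\lambda-1}/(1+w)$. So, with $W=\xi_v/B$, the pair $(\xi_u,W)$ has density proportional to
\[
x^{\beta-\lambda-1}(w-x)^{\lambda-1}/(1+w),\qquad 0<x<w.
\]
Hence $\tilde B=\xi_u/W$ has law $\mathrm{Beta}(\beta-\lambda,\lambda)$ and is independent of $W$. This gives
\[
\phi(s,t)\,\EE B^{-\ii t}=\EE W^{\ii(s+t)}\,\EE\tilde B^{\ii s},
\]
and we may take $\gamma(s)=\EE\tilde B^{\ii s}\,\EE B^{-\ii s}$.
\end{proof}

The next lemma turns identities near the origin into actual error vectors. Let $\kappa$ be the convolution of the Cauchy and Fej\'er densities, so that $\hat\kappa(t)=e^{-|t|}(1-|t|)_+$.

\begin{lemma}\label{lem:realize}
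Let $f$ be smooth near $0\in\RR^n$, with $f(0)=1$ and $f(-t)=\overline{f(t)}$. For all large $L$, the function $f(t)\prod_i\hat\kappa(Lt_i)$, extended by zero, is a characteristic function.
\end{lemma}

\begin{proof}
Near zero, $f$ is the Fourier transform of a real Schwartz function $\rho$ with integral $1$. Put $k_L(x)=L^{-n}\prod_i\kappa(x_i/L)$. We must show that $k_L*\rho\ge0$. The bounds
\[
e^{-|y|}\le\kappa(x-y)/\kappa(x)\le\min\big(e^{|y|},\,2(1+y^2)\big)
\]
hold for the Cauchy density and are inherited by $\kappa$. By dominated convergence, $(k_L*\rho)/k_L\to1$ uniformly on $\RR^n$ as $L\to\infty$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every even $\Delta\ge0$, Theorem \ref{thm:main} fails with $4\Delta+1$ in place of $4\Delta+2$. There is a network $u\to v$, with both nodes measured $2\Delta+1$ times, that cannot be distinguished from a network $v\to u$.
\end{theorem}

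\begin{proof}
Split $[n]$ into two sets $I_u,I_v$ of size $2\Delta+1$. Let $X$ measure the node $u$ of Lemma \ref{lem:beta} on $I_u$ and the node $v$ on $I_v$. Let $X'$ be obtained by exchanging the roles of the two sets. Every coordinate shares an ancestor with the $4\Delta+1$ others. The two polytropes are opposite rays, so they are not translates of each other. Near the origin,
\[
g(t):=\frac{\varphi(t)}{\varphi'(t)}=\gamma\Big(\sum_{i\in I_u}t_i\Big)\Big/\gamma\Big(\sum_{i\in I_v}t_i\Big).
\]
Let $t_R$ denote $t$ with the coordinates outside $R$ set to zero. M\"obius inversion gives
\[
\log g=\sum_{S\ne\varnothing}h_S,\qquad h_S(t)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\log g(t_R).
\]
The function $h_S$ depends only on $t_S$ and vanishes if $t_i=0$ for some $i\in S$. It is zero unless $S\subseteq I_u$ or $S\subseteq I_v$.

Identify each of $I_u,I_v$ with $\mathbb Z/(2\Delta+1)$. Let $\Gamma_1$ join two elements of the same set if they differ by one of $\pm1,\dots,\pm\Delta/2$. Let $\Gamma_2$ join the remaining pairs within each set. Both graphs are $\Delta$-regular. A graph or its complement is connected, so every $S$ with $h_S\ne0$ induces a connected subgraph of $\Gamma_1$ or of $\Gamma_2$. Put
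\[
f_1=\exp\Big(-\sum_{S\text{ connected in }\Gamma_1}h_S\Big),\qquad f_2=\exp\Big(\sum_{S\text{ not connected in }\Gamma_1}h_S\Big).
\]
Then $\varphi f_1=\varphi'f_2$ near zero. If disjoint sets $R,R'$ are joined by no edge of $\Gamma_m$, then every $\Gamma_m$-connected subset of $R\cup R'$ lies in $R$ or in $R'$. Hence $f_m(t_{R\cup R'})=f_m(t_R)f_m(t_{R'})$.

Apply Lemma \ref{lem:realize} to $f_1$ and $f_2$ with the same large $L$. This yields error vectors $\varepsilon,\varepsilon'$ with error graphs $\Gamma_1,\Gamma_2$ such that $X+\varepsilon\eqd X'+\varepsilon'$.
\end{proof}

\section{Outlook}

The polytrope of a measured network survives hidden nodes and dependent errors as soon as each measurement is dependent on enough others. Our extremal examples use repeated measurements and an even value of $\Delta$.

\begin{question}
What is the threshold in Theorem \ref{thm:main} when each node is measured at most once? What is it for odd $\Delta$?
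\end{question}

For dependent errors we recovered the bivariate margins, which suffice for the polytrope. A hidden node with many measured descendants is described by a whole column of $C^\star$, and we recovered whole columns only for independent errors.

\begin{question}
For which error graphs does the law of the data determine the entire tropical point configuration?
\end{question}

Finally, our results concern identifiability and give no rates of estimation. The proofs rely on the mass carried by hyperplanes, which smooth errors make hard to detect. On the other hand, the generic combinatorial types of \cite{AF} are stable under small changes of the weights.

\begin{question}
How many noisy observations are needed to find the tropical combinatorial type of a generic polytrope?
\end{question}

\begin{thebibliography}{99}

\bibitem{AFY} M.~Adams, K.~Ferry and R.~Yoshida, \emph{Inference for max-linear Bayesian networks with noise}, arXiv:2505.00229.

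\bibitem{AF} C.~Am\'endola and K.~Ferry, \emph{Tropical combinatorics of max-linear Bayesian networks}, arXiv:2411.10394.

\bibitem{AS} S.~Asenova and J.~Segers, \emph{Max-linear graphical models with heavy-tailed factors on trees of transitive tournaments}, arXiv:2209.14938.

\bibitem{BR} A.~A.~Balkema and S.~I.~Resnick, \emph{Max-infinite divisibility}, J. Appl. Probab. \textbf{14} (1977).

\bibitem{BK} J.~Buck and C.~Kl\"uppelberg, \emph{Recursive max-linear models with propagating noise}, Electron. J. Stat. \textbf{15} (2021).

\bibitem{GLL} \'E.~Gassiat, S.~Le Corff and L.~Leh\'ericy, \emph{Deconvolution with unknown noise distribution is possible for multivariate signals}, Ann. Statist. \textbf{50} (2022).

\bibitem{GK} N.~Gissibl and C.~Kl\"uppelberg, \emph{Max-linear models on directed acyclic graphs}, Bernoulli \textbf{24} (2018).

\bibitem{GKL} N.~Gissibl, C.~Kl\"uppelberg and S.~Lauritzen, \emph{Identifiability and estimation of recursive max-linear models}, Scand. J. Stat. \textbf{48} (2021).

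\bibitem{Kot} I.~Kotlarski, \emph{On characterizing the gamma and the normal distribution}, Pacific J. Math. \textbf{20} (1967).

\bibitem{KDK} M.~Krali, A.~C.~Davison and C.~Kl\"uppelberg, \emph{Heavy-tailed max-linear structural equation models in networks with hidden nodes}, arXiv:2306.15356.

\bibitem{Tran} N.~M.~Tran, \emph{The tropical geometry of causal inference for extremes}, arXiv:2207.10227.

\bibitem{TBK} N.~M.~Tran, J.~Buck and C.~Kl\"uppelberg, \emph{Estimating a directed tree for extremes}, J. R. Stat. Soc. Ser. B \textbf{86} (2024).

\bibitem{WS} Y.~Wang and S.~A.~Stoev, \emph{Conditional sampling for spectrally discrete max-stable random fields}, Adv. Appl. Probab. \textbf{43} (2011).

\bibitem{Widder} D.~V.~Widder, \emph{The Laplace Transform}, Princeton University Press, 1941.

\bibitem{Yang} Y.~Yang, A.~Ghassami, M.~Nafea, N.~Kiyavash, K.~Zhang and I.~Shpitser, \emph{Causal discovery in linear latent variable models subject to measurement error}, arXiv:2211.03984.

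\bibitem{Zhang} K.~Zhang, M.~Gong, J.~Ramsey, K.~Batmanghelich, P.~Spirtes and C.~Glymour, \emph{Causal discovery in the presence of measurement error: identifiability conditions}, arXiv:1706.03768.

\end{thebibliography}

\end{document}
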